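# Short Proofs for Information Design in Hybrid Work

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the model of Shah, Amin and Jaillet (2023). A planner publishes a signal about an infection risk, drawn from an atomless prior on a bounded interval, and workers then decide whether to come to the workplace. We give short, self-contained proofs of the two theorems of that paper.

The main theorem concerns a planner who maximizes the probability that occupancy falls in prescribed closed ranges. It gives an optimal mechanism with at most one cutoff, provided the prior mean is an acceptable posterior mean or lies on one side of all acceptable ones. We obtain it from one classical pointwise inequality, applied to the event that the planner succeeds or to its complement. The proof uses no reduction of the signal set, no characterization of implementable beliefs, and no duality. It also yields a closed form when the prior mean lies in a gap between acceptable means.

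The second theorem says that a finite linear program gives an approximately optimal mechanism when the planner's utility and the distribution function of workers' values are Lipschitz. We prove it by using a single rounding estimate twice.

## 1 Introduction

### 1.1 Motivation and Focus

Public announcements about infection risk change how many people work on site. A planner who controls these announcements can therefore influence occupancy without imposing a limit. Shah et al. (2023) model this as information design with a continuous state. Their main theorem shows that a planner with fixed occupancy targets often needs to announce only whether the risk exceeds a cutoff.

The mechanism is simple, but its derivation has several stages. Signals are merged, feasibility is expressed through mean-preserving contractions, and the resulting program is reduced by perturbation. A tangency argument then turns its solution back into a mechanism. This paper asks: *can the optimal cutoff and its value be read directly from the joint law of the state and the signal?* They can, and working with that joint law also shortens the analysis of state-dependent preferences.

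### 1.2 Setting and contributions

We keep the original model, including its atomless prior on a bounded interval. Competing mechanisms may be randomized and may use any measurable set of signals.

For set-based preferences (Sec. 3), we look at one event: the posterior mean is acceptable. Among events of probability $q$, the lower tail of the prior has the smallest first moment. Applied at a competing mechanism's own success or failure probability, this fact produces exactly the inequality that defines the optimal value. A cutoff turns that inequality into an equality. This is the whole proof of Theorem 1, which covers a prior mean inside, above or below the acceptable set. The number of target ranges plays no role. Adding the two one-sided bounds also solves the remaining regime (Proposition 2).

For Lipschitz preferences and a Lipschitz distribution function of values (Sec. 4), we round the state while keeping the signal fixed. One pointwise estimate then compares mechanisms with the linear program in both directions (Theorem 2). The original proof uses four mechanisms, a lemma identifying the discrete optimum, and two lemmas comparing posterior means.

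Theorem 1 and the $\epsilon$-optimality assertion of Theorem 2 are due to Shah et al. (2023). Our contribution is their proofs, which use no result from that paper or from the persuasion literature.

### 1.3 Related Work

The framework is the Bayesian persuasion model of Kamenica and Gentzkow (2011). Grouping signals by the outcome they induce, as we do in Sec. 4, is their revelation argument. The epidemic application follows de Véricourt et al. (2021), and an earlier form of Theorem 1 appears in Shah et al. (2022).

Optimality of a cutoff for a receiver with two actions is well known. One general route uses the characterization of feasible posterior means in Gentzkow and Kamenica (2016), as Shah et al. do. Another uses the convex price functions of Dworczak and Martini (2019). There one first finds a candidate, then builds a price function for it and verifies the optimality conditions. Our argument needs neither the characterization nor a price function.

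The inequality we use is not new. It is the bathtub principle (Lieb and Loss 2001, Theorem 1.14), and its proof is that of the lemma of Neyman and Pearson (1933). The closest argument we know in persuasion is that of Bacchiocchi et al. (2026, Lemma 1 and Theorem 1). For a uniform prior, they use it to compare a signal with an end interval having the same mean. Du, Li and Xu (2026) likewise replace a binary test by a threshold test. We make this comparison once, for the entire success or failure event, under any atomless prior.

Pooling an interval into two posterior means, as in one case of Proposition 2, is the bi-pooling of Arieli et al. (2023); see also Kleiner et al. (2021). Solving a program on a grid and lifting its solution to a continuous prior is also a familiar technique. Du, Fu, Qin and Wang (2026) use it in a search model.

## 2 Model and Problem Formulation

### 2.1 Agents and Information Environment

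The risk $\theta$ has a continuous distribution function $F$ on $\Theta=[0,M]$, with mean $\mu^\circ$. A unit mass of risk-neutral agents have values for in-person work with distribution function $G$, supported on $\mathbb R_+$. Remote work pays zero. When a mass $y$ works remotely, an agent of value $v$ who comes in receives $v-\beta(y,\theta)$, where

$$\beta(y,\theta)=\theta c_1(y)+c_2(y).$$

The functions $c_1,c_2$ are continuous on $[0,1]$ and vanish at $1$. The first is strictly decreasing and at most $C$. The second is nonincreasing.

A mechanism $\pi$ draws a public signal $i$ from a distribution that depends measurably on $\theta$. Write $X=\mathbb E[\theta\mid i]$ for the posterior mean and $\mathbb E[Z;S]$ for $\mathbb E[Z\mathbf 1_S]$. For every event $S$ determined by the signal,

$$\mathbb E[\theta;S]=\mathbb E[X;S]. \tag{1}$$

Taking $S=\{X=0\}$ shows that $X>0$ almost surely, since $\theta>0$ almost surely.

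### 2.2 Equilibrium characterization

At posterior mean $x$, agents with $v<\beta(y,x)$ stay home and agents with $v>\beta(y,x)$ come in. Thus $y$ is an equilibrium remote mass exactly when

$$G(\beta(y,x)-)\le y\le G(\beta(y,x)). \tag{2}$$

Let $G^{-1}(u)=\sup\{t:G(t)\le u\}$ and

$$m(x)=\inf\{u\in[0,1]:G^{-1}(u)\ge\beta(u,x)\}.$$

**Proposition 1.** *For $x>0$, the unique equilibrium remote mass is $m(x)$.*

**Lemma 1.** *The function $m$ is nondecreasing on $\Theta$ and continuous on $(0,M]$. If $G$ is $\kappa$-Lipschitz, then $m$ is $C\kappa$-Lipschitz on $\Theta$.*

These are versions of facts in Shah et al. (2023). We prove them in Appendix B.1 to keep the paper self-contained.

### 2.3 Planner preferences and the design problem

A planner with utility $h(y;\theta)$ obtains

$$V(\pi)=\mathbb E[h(m(X);\theta)].$$

Let $V^*=\sup_\pi V(\pi)$. We do not assume that the supremum is attained.

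## 3 State-Independent, Set-Based Preferences

Let $h(y;\theta)=\mathbf 1\{y\in\mathcal Y\}$, where $\mathcal Y$ is a finite union of closed intervals. Let $A$ be the closure of $m^{-1}(\mathcal Y)$ in $\Theta$. By Lemma 1, taking the closure adds at most the point $0$, so

$$V(\pi)=\mathbb P(X\in A). \tag{3}$$

If $A$ is empty, every mechanism has value zero. From now on $A$ may be any nonempty compact subset of $\Theta$.

### 3.1 Regimes

Put $a=\min A$ and $b=\max A$. These are $\underline\theta_1$ and $\bar\theta_K$ in the notation of Shah et al. (2023), whose four regimes are:

- **(R1)** $\mu^\circ\in A$.
- **(R2)** $\mu^\circ>b$.
- **(R3)** $\mu^\circ<a$.
- **(R4)** $a<\mu^\circ<b$ and $\mu^\circ\notin A$.

For $q\in[0,1]$ and $c\ge0$, define

$$F^{-1}(q)=\max\{t\in\Theta:F(t)\le q\},\qquad f(q)=\int_0^qF^{-1}(s)\,ds,$$

$$\bar f(c)=\max\{q\in[0,1]:f(q)\le cq\}.$$

The function $f$ is nonnegative, continuous and convex, with $f(0)=0$ and $f(1)=\mu^\circ$. Convexity gives

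$$f(q)\le cq\iff q\le\bar f(c). \tag{4}$$

**Lemma 2 (bathtub principle).** *The event $L_q=\{\theta\le F^{-1}(q)\}$ has probability $q$ and satisfies $\mathbb E[\theta;L_q]=f(q)$. Every event $B$ of probability $q$ satisfies $\mathbb E[\theta;B]\ge f(q)$.*

### 3.2 Regimes with a monotone partitional structure

A mechanism has a *monotone partitional structure* (MPS) if it splits $\Theta$ into finitely many intervals and announces which one contains the state. Cells of probability zero are ignored. Let $\pi_q$ be the mechanism that announces whether $L_q$ occurs.

**Theorem 1.** *Let $F$ be continuous, let $A\subseteq\Theta$ be nonempty and compact, and let $V$ be given by (3).*

- *In R1, $V^*=1$ and disclosing nothing is optimal.*
- *In R2, $V^*=q_1^*$ and $\pi_{q_1^*}$ is optimal, where*
$$q_1^*=\min\Big\{\bar f(b),\ \frac{M-\mu^\circ}{M-b}\Big\}.$$
- *In R3, $V^*=1-q_2^*$ and $\pi_{q_2^*}$ is optimal, where*
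$$q_2^*=\inf\Big\{q\ge\frac{a-\mu^\circ}{a}:\ q\le\bar f\Big(a-\frac{a-\mu^\circ}{q}\Big)\Big\}.$$

*Each of these mechanisms has an MPS. There is one cell in R1, a cutoff at $F^{-1}(q_1^*)$ in R2, and a cutoff at $F^{-1}(q_2^*)$ in R3.*

The proofs of Lemma 2 and Theorem 1 are in Appendix A.1. In R2 the planner pools as many low states as she can while keeping their mean at most $b$. In R3 she pools high states in the same way. The proof also shows that the second term in $q_1^*$ is redundant. Regime R4, which the original theorem excludes, is treated in Appendix B.2.

## 4 State-Dependent Preferences

Now suppose that $G$ is $\kappa$-Lipschitz and that

$$|h(y;t)-h(y';t')|\le\eta_1|y-y'|+\eta_2|t-t'|. \tag{5}$$

The first condition follows from the original assumption that $G$ is continuously differentiable with $0<G'\le\kappa$.

### 4.1 The discretized problem

Divide $\Theta$ into cells with left endpoints $\nu_j=(j-1)/\delta$. Let $\nu$ be the left endpoint of the cell containing $\theta$, so that $0\le\theta-\nu\le1/\delta$. Put $p_j=\mathbb P(\nu=\nu_j)$.

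Choose a grid $0=y_0<\dots<y_n=1$ with gaps at most $1/\tau$. Choose points $\xi_k\in[y_{k-1},y_k]$ and set $c_{jk}=h(\xi_k;\nu_j)$. Shah et al. define their discretized utility with breakpoints $k/\tau$, and state their theorem with the grid points $(2k-1)/(2\tau)$. Our formulation covers both choices.

By Lemma 1, each nonempty set

$$J_k=\{x\in\Theta:y_{k-1}\le m(x)\le y_k\}$$

is a closed interval $[\ell_k,r_k]$. These intervals cover $\Theta$, and their endpoints are the quantities written $m^{-1}(y_{k-1})$ and $m^{-1}(y_k)$ in the original program. We omit indices with empty $J_k$. The program is

$$
\begin{aligned}
W=\max_{z\ge0}\quad&\sum_{j,k}c_{jk}z_{jk}\\
\text{s.t.}\quad&\sum_kz_{jk}=p_j&&\text{for all }j,\\
&\ell_k\sum_jz_{jk}\le\sum_j\nu_jz_{jk}\le r_k\sum_jz_{jk}&&\text{for all }k.
\end{aligned}\tag{LP}
$$

It is feasible, since all mass can be placed in a column $k$ with $\mathbb E\nu\in J_k$. Its feasible set is compact, so it has an optimal solution $z^*$.

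### 4.2 $\epsilon$-optimal design

Let $\hat\pi$ send signal $k$ with probability $z^*_{jk}/p_j$ throughout the cell with left endpoint $\nu_j$. On cells with $p_j=0$ the choice is arbitrary. Agents update using the true prior $F$.

**Theorem 2.** *Suppose that $G$ is $\kappa$-Lipschitz and $h$ satisfies (5). Then*

$$0\le V^*-V(\hat\pi)\le2e,\qquad\text{where } e=\frac{\eta_1}{\tau}+\frac{\eta_2+C\kappa\eta_1}{\delta}.$$

*In particular, $\hat\pi$ is within $\epsilon$ of optimal whenever $\delta>8(\eta_2+C\kappa\eta_1)/\epsilon$ and $\tau>4\eta_1/\epsilon$.*

The proof is in Appendix A.2.

## 5 A Worked Example

Take the capacity example of Shah et al. (2023). The prior is uniform on $[5,20]$, values are uniform on $[0,10]$, and $\beta(y,\theta)=\theta(1-y)$. Then $m(x)=x/(x+10)$ and $f(q)=5q+\tfrac{15}2q^2$.

If at least 60% of the agents should work remotely, then $A=[15,20]$. Since $\mu^\circ=12.5$, this is regime R3. Inequality (6) below becomes $(3q-1)(q-1)\le0$, so $q_2^*=1/3$. The planner announces whether $\theta>10$ and succeeds with probability $2/3$. Full disclosure achieves $1/3$, and no disclosure achieves $0$.

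## 6 Concluding Remarks

Both proofs rest on the fact that conditioning on a signal preserves averages over the events that the signal determines. For set-based preferences, this turns the success probability into a constraint on one first moment. For Lipschitz preferences, it makes the rounded joint law of any mechanism feasible for the linear program. In each case the matching mechanism is explicit, so the set of all implementable beliefs never has to be described.

## A Appendix

### A.1 Proofs for Sec. 3

**Proof of Lemma 2.** The state has the law of $F^{-1}(U)$ with $U$ uniform on $[0,1]$, and $F^{-1}$ is strictly increasing because $F$ is continuous. In this representation $L_q=\{U\le q\}$, which gives the first assertion.

For the second, put $t=F^{-1}(q)$. Then

$$(\theta-t)(\mathbf 1_B-\mathbf 1_{L_q})\ge0,$$

since both factors are nonpositive on $L_q$ and nonnegative outside it. Take expectations. The terms in $t$ cancel because the two events have equal probability. ∎

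**Proof of Theorem 1.** In R1, disclosing nothing gives $X=\mu^\circ\in A$. For the other regimes, fix any mechanism and let $S=\{X\in A\}$.

*Regime R2.* Put $q=\mathbb P(S)$. By Lemma 2 and (1),

$$f(q)\le\mathbb E[\theta;S]=\mathbb E[X;S]\le bq.$$

Hence $q\le r:=\bar f(b)$. Since $f(1)=\mu^\circ>b$, we have $r<1$, and continuity gives $f(r)=br$. The low signal of $\pi_r$ therefore has probability $r$ and, if $r>0$, posterior mean $b\in A$. So $\pi_r$ is optimal and $V^*=r$.

Splitting the prior mean over $L_r$ and its complement gives $\mu^\circ\le br+M(1-r)$. Thus $r\le(M-\mu^\circ)/(M-b)$, and $r=q_1^*$.

*Regime R3.* Put $q=\mathbb P(S^c)$. By Lemma 2 and (1), $f(q)\le\mathbb E[\theta;S^c]=\mu^\circ-\mathbb E[X;S]$, so

$$f(q)\le\mu^\circ-a(1-q). \tag{6}$$

The solutions of (6) in $[0,1]$ form a closed set that contains $1$ but not $0$. Let $r>0$ be the least one. Then $q\ge r$, and continuity gives equality in (6) at $r$. The high signal of $\pi_r$ therefore has probability $1-r$ and, if $r<1$, posterior mean $(\mu^\circ-f(r))/(1-r)=a\in A$. So $\pi_r$ is optimal and $V^*=1-r$.

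For $q>0$, (6) reads $f(q)\le cq$ with $c=a-(a-\mu^\circ)/q$. By (4) and $f\ge0$, this holds exactly when $c\ge0$ and $q\le\bar f(c)$. These are the two conditions defining $q_2^*$, so $r=q_2^*$. ∎

### A.2 Proof for Sec. 4

**Proof of Theorem 2.** For any mechanism let $Y=\mathbb E[\nu\mid i]$, so that $|X-Y|\le1/\delta$. Suppose each signal is given a label $K=K(i)$ with $Y\in J_K$ almost surely. Then $m(Y)$ and $\xi_K$ both lie in $[y_{K-1},y_K]$. By (5) and Lemma 1,

$$|h(m(X);\theta)-h(\xi_K;\nu)|\le\eta_1\Big(\frac{C\kappa}{\delta}+\frac1\tau\Big)+\frac{\eta_2}{\delta}=e.$$

Taking expectations, with $z_{jk}=\mathbb P(\nu=\nu_j,\,K=k)$, gives

$$\Big|V(\pi)-\sum_{j,k}c_{jk}z_{jk}\Big|\le e. \tag{7}$$

For an arbitrary $\pi$, let $K$ be the least index with $Y\in J_K$. The array $z$ has row sums $p_j$, and

$$\sum_j\nu_jz_{jk}=\mathbb E[\nu;K=k]=\mathbb E[Y;K=k]$$

lies between $\ell_k\mathbb P(K=k)$ and $r_k\mathbb P(K=k)$. So $z$ is feasible for (LP), and (7) gives $V(\pi)\le W+e$.

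For $\hat\pi$, let $K$ be the signal itself. Then $z=z^*$, and the last constraints of (LP) say that $Y\in J_K$ almost surely. So (7) gives $V(\hat\pi)\ge W-e$.

Hence $V^*-V(\hat\pi)\le2e$. For the stated $\delta$ and $\tau$, we have $2e\le\epsilon/2+\epsilon/4<\epsilon$. ∎

## B Supplementary Information

### B.1 Proofs for Sec. 2

**Proof of Proposition 1.** Fix $x>0$. The function $G^{-1}(u)-\beta(u,x)$ is strictly increasing in $u$, so for $u\in[0,1]$,

$$G^{-1}(u)<\beta(u,x)\ \text{ if }u<m(x),\qquad G^{-1}(u)>\beta(u,x)\ \text{ if }u>m(x). \tag{8}$$

Thus $G(\beta(u,x))>u$ in the first case and $G(\beta(u,x))\le u$ in the second. Letting $u$ tend to $m(x)$ from each side gives (2) at $y=m(x)$. If $m(x)$ is $0$ or $1$, the inequality from the missing side is automatic.

If $y<y'$ both satisfied (2), then $\beta(y',x)<\beta(y,x)$ would give $y'\le G(\beta(y',x))\le G(\beta(y,x)-)\le y$, a contradiction. ∎

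**Proof of Lemma 1.** The set defining $m(x)$ shrinks as $x$ grows, so $m$ is nondecreasing. For fixed $u$ and $x>0$, each strict inequality in (8) persists at nearby $x'$. The first gives $m(x')\ge u$ and the second gives $m(x')\le u$. This proves continuity at $x$.

Now let $G$ be $\kappa$-Lipschitz. Since $G$ is continuous, $G^{-1}(u)\ge s$ is equivalent to $G(s)\le u$. Hence, for every $x\in\Theta$, $m(x)$ is the unique zero of the continuous, strictly increasing function $u\mapsto u-G(\beta(u,x))$. For $x<x'$, put $y=m(x)\le y'=m(x')$. Then

$$y'-y=G(\beta(y',x'))-G(\beta(y,x))\le G(\beta(y,x'))-G(\beta(y,x))\le C\kappa(x'-x).\qquad∎$$

### B.2 The remaining regime

In R4, Shah et al. (2023) compute the value through a family of convex programs and give a sufficient condition for it to equal $1$. Theorem 1 leads to a formula.

**Proposition 2.** *Assume the hypotheses of Theorem 1 and regime R4. Let $V_-$ and $V_+$ be the values that Theorem 1 gives for the target sets $A\cap[0,\mu^\circ]$ and $A\cap[\mu^\circ,M]$. Then*

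$$V^*=\min\{1,\ V_-+V_+\}.$$

**Proof.** The upper bound follows by adding the two success probabilities. For attainment, let $x_-<\mu^\circ<x_+$ be the points of $A$ nearest to $\mu^\circ$ on each side.

If $V_-+V_+\le1$, cut at $F^{-1}(V_-)$ and $F^{-1}(1-V_+)$. The outer cells have probabilities $V_-$ and $V_+$. By the proof of Theorem 1, their means are $x_-$ and $x_+$ whenever those probabilities are positive.

Otherwise, choose $p\in(0,1)$ with $px_-+(1-p)x_+=\mu^\circ$. Either $p\le V_-$ or $p\ge1-V_+$. In the first case, (4) gives $f(p)\le px_-$. In the second, the solutions of (6) with $a=x_+$ form the interval $[1-V_+,1]$ by convexity, so again $f(p)\le\mu^\circ-(1-p)x_+=px_-$.

Since $f(p)\le px_-<p\mu^\circ$, some $\lambda\in(0,1]$ satisfies

$$\lambda f(p)+(1-\lambda)p\mu^\circ=px_-.$$

Send signal 1 with probability $\lambda\mathbf 1_{L_p}+(1-\lambda)p$, and signal 2 otherwise. Signal 1 has probability $p$ and posterior mean $x_-$. Signal 2 then has posterior mean $x_+$, so the value is $1$. ∎
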